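\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6.2in, 9.2in}]{geometry}
\usepackage[comma,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\dP}{\mathbb{P}}
\newcommand{\dB}{\mathbb{B}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\toP}{\stackrel{\rm P}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for sequential detection in GOU processes]{Sequential change-point detection for generalized Ornstein-Uhlenbeck processes: a short proof of the limit theorems}
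\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Lyu, Nasri and R\'emillard on the false alarm probability of the residual detector for a discretely observed generalized Ornstein-Uhlenbeck process. It rests on the exact transition law and one second-moment estimate, which also yield their three other theorems on the detectors. An example shows that some smoothness of the drift, used in their proof but omitted from their statement, is needed.
\end{abstract}

\maketitle

\section{Introduction}

Sequential change-point methods, which go back to \cite{Page}, examine observations as they arrive and raise an alarm when the model appears to have changed. In the framework of \cite{CSW}, the model is fitted on a stable historical sample of size $N$, and monitoring stops at the first time $\tau(N)$ at which a detector reaches a boundary. For a prescribed level $\alpha$, one requires
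\[
\dP_{H_0}\{\tau(N)<\infty\}\to\alpha
\qquad\text{and}\qquad
\dP_{H_1}\{\tau(N)<\infty\}\to1,
\]
where $H_0$ means no change and $H_1$ means one change. \cite{LNR}, hereafter LNR, study this problem for discrete observations of the generalized Ornstein-Uhlenbeck (GOU) process of \cite{DFK}. Their main theorem (Theorem 4.1) identifies the limiting false alarm probability for the cumulative sum of residuals. They also treat a detector based on estimators, and the consistency of both procedures.

The detector, its boundary and its limit law come from the work of \cite{HHKS} on linear models; see \cite{Fremdt} and \cite{HLL} for dependent regressors. Those results concern a fixed sequence of observations, whereas the data here form a triangular array whose autoregressive coefficient tends to $1$. Continuously observed diffusions are treated by \cite{Mihalache} through strong approximations. LNR adapt the argument of \cite{HHKS}. They apply the ergodic theorem to an auxiliary stationary process, compare the discrete sums with the integrals in the continuous-time likelihood, bound six remainder terms, and conclude by an invariance principle.

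We replace these steps by three observations.
\begin{enumerate}
\item If the regression is centered at the coefficient given by the exact transition law, its errors are independent Gaussian variables plus a \emph{deterministic} bias.
\item A telescoping inequality turns a variance bound into a law of large numbers for the design matrix that is uniform over the whole monitoring period, with the weight required by the boundary.
\item The normalized detector is a difference of two sample means, and its Gaussian part is \emph{exactly} a Brownian motion observed on a grid of $[0,1)$.
\end{enumerate}
The main theorem then needs no ergodic theorem, no continuous-time likelihood and no central limit theorem.

The ingredients are classical. The exact transition appears in Appendix E of LNR, where it serves for simulation. The telescoping argument is the one behind the H\'ajek-R\'enyi type inequality of \cite{KL}. The role of the intercept and the time change of Brownian motion are already in \cite{HHKS}. For the second detector we use tightness in H\"older norm, an idea due to \cite{Lamperti}; see \cite{KD} for H\"older methods in monitoring.

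Two of the statements of LNR need a correction. Their Theorem 4.1 lists only their Assumptions 1--3, but its proof invokes their smoothness Assumption 4, and Proposition \ref{prop:counter} shows that the conclusion can fail under Assumptions 1--3 alone. Their Theorem 4.3 lacks a factor $\sigma$. With these corrections, we prove all four of their theorems on the detectors, under weaker hypotheses and with the same numbering.

Section \ref{sec:model} introduces the model, Section \ref{sec:discrete} contains the estimates for the discretized process, and Section \ref{sec:tests} states the theorems. The longer proofs are in the appendices. The proof of the main theorem is complete at the end of Appendix \ref{app:main}.

\section{Model and parameter estimation}\label{sec:model}

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random vector. The notation $x\lesssim y$ means $x\le Ay$, where $A$ depends only on the model, the starting point and the order of the moment considered. The GOU process solves
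\begin{equation}\label{eq:sde}
dX_t=\{\mu^\top\varphi(t)-aX_t\}\,dt+\sigma\,dB_t,
\end{equation}
where $B$ is a standard Brownian motion, $\sigma>0$, and $\theta_0=(\mu^\top,a)^\top\in\dR^p\times(0,\infty)$. As in LNR, the period of the drift is normalized to $1$.

\begin{assumption}\label{hyp:1}
$X_0$ is independent of $B$.
\end{assumption}

\begin{assumption}\label{hyp:2}
The function $\varphi:\dR\to\dR^p$ is $1$-periodic and Riemann integrable on $[0,1]$, with $\varphi_1\equiv1$ and $\int_0^1\varphi\varphi^\top dt=I_p$.
\end{assumption}

Each result of Section \ref{sec:tests} says that certain probabilities converge to limits that do not depend on $X_0$. By conditioning and bounded convergence, \emph{we may and do assume that $X_0$ is not random}. Then $X$ is Gaussian, with
\begin{equation}\label{eq:moments}
EX_t=h(t)+e^{-at}\{X_0-h(0)\},\qquad
\Cov(X_s,X_t)=\frac{\sigma^2}{2a}\left\{e^{-a|t-s|}-e^{-a(t+s)}\right\}.
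\end{equation}
Here $h(t)=\int_{-\infty}^te^{-a(t-s)}\mu^\top\varphi(s)\,ds$ is continuous and $1$-periodic, and $\int_0^1h\,dt=\mu_1/a$. In particular, every moment of $X_t$ is bounded in $t$. Set
\[
F(t)=\begin{bmatrix}\varphi(t)\varphi(t)^\top&-h(t)\varphi(t)\\ -h(t)\varphi(t)^\top&h(t)^2+\sigma^2/(2a)\end{bmatrix},
\qquad \Sigma=\int_0^1F(t)\,dt.
\]
The quadratic form of $\Sigma$ at $(y,z)\in\dR^p\times\dR$ is $\int_0^1(y^\top\varphi-zh)^2dt+\sigma^2z^2/(2a)$, so $\Sigma$ is positive definite.

The process is observed at the times $t_i=i\Delta$, $i\ge0$, where $\Delta=T/N$ and $[0,T]$ is the historical period. Dropping the dependence on $N$ from the notation, put
\[
Y_i=\frac{X_{t_i}-X_{t_{i-1}}}{\Delta^{1/2}},\qquad
V_i=\begin{bmatrix}\varphi(t_{i-1})\\-X_{t_{i-1}}\end{bmatrix},\qquad
\Sigma_n=\frac1n\sum_{i=1}^nV_iV_i^\top .
\]
The regressors of LNR are $\Delta^{1/2}V_i$. The least squares estimators and the residuals are therefore
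\[
\hat\theta_n=\Delta^{-1/2}\,\Sigma_n^{-1}\,\frac1n\sum_{i=1}^nV_iY_i\quad(n\ge N),
\qquad
\hat\epsilon_i=Y_i-\Delta^{1/2}V_i^\top\hat\theta_N .
\]
They are all defined as soon as $\Sigma_N$ is invertible, an event whose probability tends to $1$ by Corollary \ref{cor:design}. Since the first coordinate of $V_i$ is $1$, the first normal equation reads
\begin{equation}\label{eq:normal}
\sum_{i=1}^N\hat\epsilon_i=0 .
\end{equation}

\section{Asymptotic behaviour of the discretized process}\label{sec:discrete}

\subsection{Hypotheses and sampling scheme}

Under $H_0$, equation \eqref{eq:sde} holds at all times. Under $H_1$, it holds up to time $t_{N+K_*}$, after which $\theta_0$ is replaced by a fixed $\theta_*=(\mu_*^\top,a_*)^\top\ne\theta_0$ with $a_*>0$. The integer $K_*\ge0$ may depend on $N$ in any way. To measure the discretization error of $\varphi$, let
\[
q_i=\frac1\Delta\int_{t_{i-1}}^{t_i}\|\varphi(s)-\varphi(t_{i-1})\|\,ds,\qquad
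C(\Delta)=\sup_{i\ge1}q_i,\qquad
\bar C_N=\sup_{n\ge N}\Big(\frac1n\sum_{i=1}^nq_i^2\Big)^{1/2}\le C(\Delta).
\]

\begin{assumption}\label{hyp:3}
$T\to\infty$ and $\Delta\to0$ as $N\to\infty$.
\end{assumption}

\begin{assumption}\label{hyp:4}
$T^{1/2}\bar C_N\to0$.
\end{assumption}

\begin{remark}\label{rem:hyp}
Assumption 3 of LNR is $N=\lfloor T^\delta\rfloor$ with $2<\delta<1/\gamma$, where $\gamma$ is the exponent of the boundary. It implies Assumption \ref{hyp:3} and $T\Delta\to0$. Their Assumption 4 is $C(\Delta)=O(\Delta^{1/2})$. Together these give $T^{1/2}C(\Delta)\to0$, and hence Assumption \ref{hyp:4}.

Assumption \ref{hyp:4} also allows jumps. If $\varphi$ has bounded variation over a period, then $\sum_{i\le n}q_i^2\lesssim\sum_{i\le n}q_i\lesssim n\Delta+1$, so $T\Delta\to0$ suffices. If $\varphi$ is Lipschitz, any $\delta>3/2$ will do. The restriction $\delta<1/\gamma$ is never needed.
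\end{remark}

\subsection{An exact regression}

\begin{proposition}\label{prop:exact}
Suppose that Assumptions \ref{hyp:1}--\ref{hyp:2} and $H_0$ hold. Then
\begin{equation}\label{eq:exact}
Y_i=V_i^\top\beta+\xi_i+b_i,\qquad \beta=\frac{1-e^{-a\Delta}}{a\Delta^{1/2}}\,\theta_0 .
\end{equation}
The $b_i$ are deterministic, with $|b_i|\lesssim\Delta^{1/2}q_i$. Each $\xi_i$ is independent of the past up to time $t_{i-1}$, and the $\xi_i$ are i.i.d.\ $\mathcal N(0,\sigma_N^2)$, where $\sigma_N^2=\sigma^2(1-e^{-2a\Delta})/(2a\Delta)$.
\end{proposition}

\begin{proof}
Solving \eqref{eq:sde} over one step gives
\[
X_{t_i}=e^{-a\Delta}X_{t_{i-1}}+\int_{t_{i-1}}^{t_i}e^{-a(t_i-s)}\{\mu^\top\varphi(s)\,ds+\sigma\,dB_s\}.
\]
This is \eqref{eq:exact} with $\xi_i=\sigma\Delta^{-1/2}\int_{t_{i-1}}^{t_i}e^{-a(t_i-s)}dB_s$ and
\begin{equation}\label{eq:b}
b_i=\Delta^{-1/2}\int_{t_{i-1}}^{t_i}e^{-a(t_i-s)}\mu^\top\{\varphi(s)-\varphi(t_{i-1})\}\,ds .
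\end{equation}
The stated properties are read off from these formulas.
\end{proof}

The error of the estimator, centered at $\beta$, is thus
\begin{equation}\label{eq:D}
D_n:=\Delta^{1/2}\hat\theta_n-\beta=\Sigma_n^{-1}M_n,\qquad M_n=\frac1n\sum_{i=1}^nV_i(\xi_i+b_i).
\end{equation}
Set
\begin{equation}\label{eq:rho}
\rho_N=\sup_{n\ge N}\Big(\frac Nn\sum_{i=1}^nb_i^2\Big)^{1/2}\lesssim T^{1/2}\bar C_N .
\end{equation}
The vectors $V_i\xi_i$ are orthogonal in $L^2$ and $E|V_i|^2\lesssim1$. Hence, for $n\ge N$,
\begin{equation}\label{eq:M}
E|M_n|\lesssim n^{-1/2}+\frac1n\sum_{i=1}^n|b_i|\le N^{-1/2}(1+\rho_N).
\end{equation}

\subsection{Asymptotic behaviour}

The following estimate, proven in Appendix \ref{app:lln}, handles early and late monitoring times at once.

\begin{lemma}\label{lem:lln}
Suppose that Assumptions \ref{hyp:1}--\ref{hyp:3} and $H_0$ hold. Then, for any integers $m=m(N)\ge0$,
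\[
\sup_{k\ge1}\frac1{\sqrt{k(N+k)}}\Big\|\sum_{i=m+1}^{m+k}(V_iV_i^\top-\Sigma)\Big\|\toP0 .
\]
\end{lemma}

For $n\ge N$, put $u_n=1-N/n$. The means $\bar x_n=n^{-1}\sum_{i\le n}x_i$ of any sequence $(x_i)$ satisfy
\begin{equation}\label{eq:means}
\bar x_n-\bar x_N=\frac1n\sum_{i=N+1}^nx_i-u_n\bar x_N .
\end{equation}

\begin{corollary}\label{cor:design}
Under the hypotheses of Lemma \ref{lem:lln},
\[
\Sigma_N\toP\Sigma,\qquad \sup_{n>N}\frac{\|\Sigma_n-\Sigma_N\|}{u_n^{1/2}}\toP0 .
\]
If Assumption \ref{hyp:4} also holds, then $N^{1/2}D_N=O_{\rm P}(1)$.
\end{corollary}

\begin{proof}
For the first limit, take $m=0$ and $k=N$ in the lemma. For the second, apply \eqref{eq:means} to $x_i=V_iV_i^\top-\Sigma$ and take $m=N$, noting that $nu_n^{1/2}=\sqrt{k(N+k)}$ when $n=N+k$. The last claim follows from \eqref{eq:D}--\eqref{eq:M}.
\end{proof}

\section{Asymptotic properties of the detectors}\label{sec:tests}

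Fix $0\le\gamma<1/2$ and $c>0$. With $\dB_d$ a standard $d$-dimensional Brownian motion, set
\[
\ell_\gamma(s)=\Big(\frac s{1+s}\Big)^\gamma,\qquad G_d=\sup_{0<t\le1}\frac{\|\dB_d(t)\|}{t^\gamma}.
\]

\subsection{Detection based on residuals}

Let
\[
\hat Q(N,K)=\sum_{i=N+1}^{N+K}\hat\epsilon_i,\qquad
g_1(N,K)=N^{1/2}\Big(1+\frac KN\Big)\ell_\gamma\Big(\frac KN\Big),
\]
and $\tau_{\hat Q}(N)=\inf\{K\ge1:|\hat Q(N,K)|\ge c\sigma g_1(N,K)\}$, with $\inf\emptyset=\infty$. The main theorem is proven in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{hyp:1}--\ref{hyp:4} and $H_0$,
\[
\lim_{N\to\infty}\dP\{\tau_{\hat Q}(N)<\infty\}
=\lim_{N\to\infty}\dP\Big\{\sup_{K\ge1}\frac{|\hat Q(N,K)|}{\sigma g_1(N,K)}\ge c\Big\}
=\dP(G_1\ge c).
\]
\end{theorem}

\begin{remark}
By \eqref{eq:exact}, $E(Y_i-\xi_i)^2\lesssim\Delta$. Hence $\hat\sigma_N^2=N^{-1}\sum_{i\le N}Y_i^2\toP\sigma^2$, and $\hat\sigma_N$ may replace $\sigma$ throughout this section.
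\end{remark}

The next result, proven in Appendix \ref{app:counter}, shows that Assumption \ref{hyp:4} cannot be deleted, even for the sampling scheme of LNR.

\begin{proposition}\label{prop:counter}
Let $\delta>2$, $p=2$ and $\mu_2\ne0$. There exist a continuous $\varphi$ satisfying Assumption \ref{hyp:2} and a sequence $T_j\to\infty$ such that, for $T=T_j$ and $N=\lfloor T_j^\delta\rfloor$, one has $\dP_{H_0}\{\tau_{\hat Q}(N)<\infty\}\to1$ for every $c>0$.
\end{proposition}

Consistency is proven in Appendix \ref{app:alt}. The ratio $K_*/N$ is not required to converge.

\begin{theorem}\label{thm:alt1}
Under Assumptions \ref{hyp:1}--\ref{hyp:4} and $H_1$, if $\mu_{1*}/a_*\ne\mu_1/a$, then
\[
\sup_{K\ge1}\frac{|\hat Q(N,K)|}{g_1(N,K)}\toP\infty,
\qquad\text{so that}\quad \dP\{\tau_{\hat Q}(N)<\infty\}\to1 .
\]
\end{theorem}

\subsection{Detection based on estimators}

Let
\[
\hat\Gamma(N,K)=T^{1/2}\Sigma_N^{1/2}\big(\hat\theta_{N+K}-\hat\theta_N\big)
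\]
and $\tau_{\hat\Gamma}(N)=\inf\{K\ge1:\|\hat\Gamma(N,K)\|\ge c\sigma\ell_\gamma(K/N)\}$. The last two theorems are proven in Appendices \ref{app:est} and \ref{app:alt}.

\begin{theorem}\label{thm:est}
Under Assumptions \ref{hyp:1}--\ref{hyp:3} and $H_0$, if $T^{1/2}C(\Delta)\to0$, then
\[
\lim_{N\to\infty}\dP\{\tau_{\hat\Gamma}(N)<\infty\}
=\lim_{N\to\infty}\dP\Big\{\sup_{K\ge1}\frac{\|\hat\Gamma(N,K)\|}{\sigma\ell_\gamma(K/N)}\ge c\Big\}
=\dP(G_{p+1}\ge c).
\]
\end{theorem}

By Remark \ref{rem:hyp}, these hypotheses follow from those of LNR. Their statement has no $\sigma$ in the boundary, so it holds as printed only when $\sigma=1$.

\begin{theorem}\label{thm:alt2}
Under Assumptions \ref{hyp:1}--\ref{hyp:4} and $H_1$,
\[
\sup_{K\ge1}\frac{\|\hat\Gamma(N,K)\|}{\ell_\gamma(K/N)}\toP\infty,
\qquad\text{so that}\quad \dP\{\tau_{\hat\Gamma}(N)<\infty\}\to1 .
\]
\end{theorem}

\section{Conclusion}

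A sampled GOU process is an exact Gaussian regression with a deterministic bias. Once it is written in this form, one estimate on the design matrix controls both detectors over the infinite horizon, under the null hypothesis and under the alternative. The smoothness of $\varphi$ and the rate at which $\Delta$ tends to $0$ matter only through the bias, which can force false alarms if it is left unrestricted.

\appendix

\section{Auxiliary results}

\subsection{Proof of Lemma \ref{lem:lln}}\label{app:lln}

Fix a position in the matrix, and let $H_i$ be the corresponding entry of $V_iV_i^\top-\Sigma$. We treat its mean and its fluctuation separately.

By \eqref{eq:moments}, $E(V_iV_i^\top)=F(t_{i-1})+O(e^{-at_{i-1}})$. The average of $F(t_{i-1})$ over $\lfloor1/\Delta\rfloor$ consecutive indices is, up to $O(\Delta)$, a Riemann sum of mesh $\Delta$ over one period. As $F$ is periodic and Riemann integrable, all these averages are within some $\eta_N\to0$ of $\Sigma$. Cut $\{m+1,\dots,m+k\}$ into such blocks. The incomplete block and the exponential terms contribute $O\{\min(k,1/\Delta)\}$. Therefore
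\begin{equation}\label{eq:meanpart}
\Big|\sum_{i=m+1}^{m+k}EH_i\Big|\lesssim\eta_Nk+\sqrt{k/\Delta}\le(\eta_N+T^{-1/2})\sqrt{k(N+k)} .
\end{equation}

Next, let $R_k=\sum_{i=m+1}^{m+k}(H_i-EH_i)$, with $R_0=0$. A random entry of $V_iV_i^\top$ is either $X_{t_{i-1}}^2$ or a bounded deterministic multiple of $X_{t_{i-1}}$. Since $X$ is Gaussian,
\[
\Cov(X_s^2,X_t^2)=2\Cov(X_s,X_t)^2+4\,EX_s\,EX_t\,\Cov(X_s,X_t).
\]
So \eqref{eq:moments} gives $|\Cov(H_i,H_j)|\lesssim e^{-a\Delta|i-j|}$ in every case, and thus
\[
ER_j^2\lesssim j/\Delta,\qquad E(R_j-R_{j-1})^2\lesssim1 .
\]
Summing the inequalities $R_j^2-R_{j-1}^2\le2R_j(R_j-R_{j-1})$ over $j\le k$, and using that $k(N+k)$ increases with $k$, we get
\[
\sup_{k\ge1}\frac{R_k^2}{k(N+k)}\le2\sum_{j\ge1}\frac{|R_j|\,|R_j-R_{j-1}|}{j(N+j)} .
\]
By the Cauchy-Schwarz inequality,
\[
E\sup_{k\ge1}\frac{R_k^2}{k(N+k)}
\lesssim\sum_{j\ge1}\frac{\sqrt{j/\Delta}}{j(N+j)}
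\le\frac1{\sqrt\Delta}\int_0^\infty\frac{dx}{\sqrt x\,(N+x)}
=\frac\pi{\sqrt T}\to0 .
\]
Together with \eqref{eq:meanpart}, this proves the lemma. \qed

\subsection{The limit law}

Brownian paths are H\"older continuous of every order below $1/2$. Hence $\dB_d(t)/t^\gamma$, given the value $0$ at $t=0$, is continuous on $[0,1]$. We include a proof of the following standard fact.

\begin{lemma}\label{lem:atom}
$\dP(G_d=c)=0$ for every $c>0$.
\end{lemma}

\begin{proof}
Condition on the bridge $\dB^\circ(t)=\dB_d(t)-t\dB_d(1)$, which is independent of $\dB_d(1)$. Then $G_d=f\{\dB_d(1)\}$, where $f(x)=\max_t\|\dB^\circ(t)+tx\|/t^\gamma$ is convex. If $f(x)=c$, the maximum is attained at some $t>0$, and any move of $x$ in the direction $\dB^\circ(t)+tx$ makes $f$ exceed $c$. So $\{f=c\}$ lies in the boundary of the convex set $\{f\le c\}$, and is Lebesgue null.
\end{proof}

\section{Proofs for the detectors}

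\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $n=N+K$, so that $g_1(N,K)=N^{-1/2}nu_n^\gamma$. By \eqref{eq:normal}, the mean of the first $N$ residuals is $0$, and the mean of the first $n$ is $\hat Q(N,K)/n$. Since $\hat\epsilon_i=\xi_i+b_i-V_i^\top D_N$, subtracting these two means gives
\begin{equation}\label{eq:key}
\frac{\hat Q(N,K)}{g_1(N,K)}
=\frac{N^{1/2}(\bar\xi_n-\bar\xi_N)}{u_n^\gamma}
+\frac{N^{1/2}(\bar b_n-\bar b_N)}{u_n^\gamma}
-\frac{(\bar V_n-\bar V_N)^\top}{u_n^\gamma}\,N^{1/2}D_N .
\end{equation}

The last two terms are negligible uniformly in $n>N$, because $u_n^\gamma\ge u_n^{1/2}$. Indeed, \eqref{eq:means} and the Cauchy-Schwarz inequality give
\[
N^{1/2}|\bar b_n-\bar b_N|\le(u_n^{1/2}+u_n)\rho_N,
\]
and $\rho_N\to0$ by \eqref{eq:rho}. Also, $\bar V_n$ is the first column of $\Sigma_n$, so the third term is uniformly $o_{\rm P}(1)$ by Corollary \ref{cor:design}.

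The variables $N^{1/2}(\bar\xi_n-\bar\xi_N)$ are centered and jointly Gaussian. Since $\Cov(\bar\xi_m,\bar\xi_n)=\sigma_N^2/\max(m,n)$, their covariance for $N\le m\le n$ is
\begin{equation}\label{eq:cov}
N\sigma_N^2\Big(\frac1n-\frac1m-\frac1n+\frac1N\Big)=\sigma_N^2u_m .
\end{equation}
They therefore have the same joint law as $\{\sigma_N\dB_1(u_n)\}_{n\ge N}$. The points $u_n$ increase from $0$ to $1$ with gaps at most $1/N$, the function $\dB_1(t)/t^\gamma$ is continuous on $[0,1]$, and $\sigma_N\to\sigma$. Hence
\[
S_N:=\sup_{K\ge1}\frac{|\hat Q(N,K)|}{\sigma g_1(N,K)}\quad\text{converges in law to }G_1 .
\]
Finally, $\{S_N>c\}\subset\{\tau_{\hat Q}(N)<\infty\}\subset\{S_N\ge c\}$, and Lemma \ref{lem:atom} applies. \qed

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}

The leading term is no longer exactly Gaussian, and we use three textbook results.
\begin{enumerate}
\item[(a)] Martingale differences $z_i$ satisfy $\|\sum z_i\|_r^2\lesssim\sum\|z_i\|_r^2$ for $r\ge2$. This is Burkholder's inequality \citep[Theorem 2.10]{HH} followed by Minkowski's.
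\item[(b)] If a continuous process on $[0,1)$ satisfies $\|W(t)-W(s)\|_r\le A|t-s|^{1/2}$, and $0<\gamma'<1/2-1/r$, then its H\"older constant of order $\gamma'$ is bounded in $L^r$ in terms of $A$, $r$ and $\gamma'$. This is Kolmogorov's criterion \citep[Theorem I.2.1]{RY}.
\item[(c)] Suppose that an array of martingale differences $\zeta_i$ is bounded in $L^4$ and that, for each $s>0$, $N^{-1}\sum_{i\le Ns}E(\zeta_i\zeta_i^\top\mid\mathcal F_{i-1})\toP sI$. Then the process $N^{-1/2}\sum_{i\le Ns}\zeta_i$ converges in law to a standard Brownian motion \citep[Theorem VIII.3.33]{JS}.
\end{enumerate}

Let $n=N+K$, so that $\ell_\gamma(K/N)=u_n^\gamma$. By \eqref{eq:D},
\[
\hat\Gamma(N,K)=N^{1/2}\Sigma_N^{1/2}(D_n-D_N)
=N^{1/2}\Sigma_N^{1/2}\Sigma_n^{-1}\{M_n-M_N-(\Sigma_n-\Sigma_N)D_N\}.
\]
Consider the contribution of $x_i=V_ib_i$ to $M_n-M_N$. Since $|V_i|\ge1$, we have $|V_i|\le\tr(V_iV_i^\top)$, so \eqref{eq:means} gives
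\[
N^{1/2}|\bar x_n-\bar x_N|\lesssim T^{1/2}C(\Delta)\{\tr(\Sigma_n-\Sigma_N)+2u_n\tr\Sigma_N\}.
\]
Set $\zeta_i=\sigma_N^{-1}\Sigma^{-1/2}V_i\xi_i$ and $W_N(u_n)=N^{1/2}(\bar\zeta_n-\bar\zeta_N)$. Corollary \ref{cor:design} now shows that, uniformly in $n>N$,
\begin{equation}\label{eq:Gamma}
\frac{\hat\Gamma(N,K)}{\sigma u_n^\gamma}=\{I_{p+1}+o_{\rm P}(1)\}\frac{W_N(u_n)}{u_n^\gamma}+o_{\rm P}(1).
\end{equation}

Extend $W_N$ to $[0,1)$ by linear interpolation. The $\zeta_i$ are martingale differences, bounded in every $L^r$. For $N\le m<n$, we have $\bar\zeta_n-\bar\zeta_m=\sum w_i\zeta_i$ with $\sum w_i^2=1/m-1/n=(u_n-u_m)/N$. Hence (a) gives
\begin{equation}\label{eq:incr}
\|W_N(t)-W_N(s)\|_r\lesssim|t-s|^{1/2}
\end{equation}
at the grid points. The bound extends to all $s,t$, since it holds within each cell by linearity, and any increment splits into at most three of these two kinds.

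Apply (b) with $\gamma<\gamma'<1/2$ and $r$ large. Then $W_N$ extends continuously to $[0,1]$, and its H\"older constant of order $\gamma'$ is $O_{\rm P}(1)$. As $W_N(0)=0$, the Arzel\`a-Ascoli theorem shows that the processes $W_N(t)/t^\gamma$ are tight in $C[0,1]$.

The condition in (c) is Lemma \ref{lem:lln} with $m=0$ and $k=\lfloor Ns\rfloor$. Let $W$ be the limiting Brownian motion. For $t<1$ and $s=1/(1-t)$, we have $u_{\lfloor Ns\rfloor}\to t$. By (c) and \eqref{eq:incr}, the finite-dimensional distributions of $W_N(t)$ converge to those of $W(s)/s-W(1)$. By the computation in \eqref{eq:cov}, this is a standard Brownian motion in $t$.

Thus $W_N(t)/t^\gamma$ converges in law in $C[0,1]$ to $\dB_{p+1}(t)/t^\gamma$. The mesh of the grid tends to $0$, so $\sup_{n>N}\|W_N(u_n)\|/u_n^\gamma$ converges in law to $G_{p+1}$. We conclude from \eqref{eq:Gamma} and Lemma \ref{lem:atom} as before. \qed

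\subsection{Proof of Theorems \ref{thm:alt1} and \ref{thm:alt2}}\label{app:alt}

Let $m=N+K_*$. It suffices to examine the single time $n=2m$, that is, $K=2m-N$. A star marks quantities computed with $\theta_*$.

The variable $X_{t_m}$ is Gaussian, with bounded mean and variance, and is independent of the later increments of $B$. For $i>m$ and $s,t\ge t_m$, it follows that
\[
E(V_iV_i^\top)=F_*(t_{i-1})+O\big(e^{-a_*(t_{i-1}-t_m)}\big),\qquad |\Cov(X_s,X_t)|\lesssim e^{-a_*|t-s|}.
\]
So the proof of Lemma \ref{lem:lln} applies after the change, with $\Sigma_*$ in place of $\Sigma$. Taking $k=m\ge N$ on each side of the change, we obtain
\[
\frac1m\sum_{i=1}^mV_iV_i^\top\toP\Sigma,\qquad\frac1m\sum_{i=m+1}^{n}V_iV_i^\top\toP\Sigma_* .
\]
For $i>m$, Proposition \ref{prop:exact} holds with $\theta_*$. Defining $\xi_i$ and $b_i$ accordingly, we still have \eqref{eq:M}. Thus $M_n$ and $D_N$ are $O_{\rm P}(N^{-1/2})=o_{\rm P}(\Delta^{1/2})$, and
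\[
U:=\frac1{n\Delta^{1/2}}\sum_{i=1}^nV_i\hat\epsilon_i
=\frac1n\sum_{i=m+1}^nV_iV_i^\top\,\frac{\beta_*-\beta}{\Delta^{1/2}}+\frac{M_n-\Sigma_nD_N}{\Delta^{1/2}}
\toP\frac12\Sigma_*(\theta_*-\theta_0)\ne0 .
\]

The first row of $\Sigma_*$ is $(1,0,\dots,0,-\mu_{1*}/a_*)$, so the first coordinate $U_1$ tends to $\frac a2(\mu_{1*}/a_*-\mu_1/a)$. By \eqref{eq:normal}, $|\hat Q(N,K)|/g_1(N,K)\ge T^{1/2}|U_1|$, which proves Theorem \ref{thm:alt1}.

By the definition of the estimators, $\hat\Gamma(N,K)=T^{1/2}\Sigma_N^{1/2}\Sigma_n^{-1}U$. The limits $\Sigma$ and $(\Sigma+\Sigma_*)/2$ of $\Sigma_N$ and $\Sigma_n$ are positive definite, and $\ell_\gamma\le1$. This proves Theorem \ref{thm:alt2}. \qed

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

We choose high frequencies that look like a slow trend on the sampling grid. Let
\[
\varphi_2(t)=\sum_{l\ge1}v_l\sin(2\pi f_lt),\qquad v_l=A/l!,
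\]
where $A>0$ is such that $\sum v_l^2=2$, and $1=f_0<f_1<\cdots$ are integers. Then $\varphi=(1,\varphi_2)^\top$ is continuous and satisfies Assumption \ref{hyp:2}. Moreover, $\sum_{l>j}v_l\le v_j/j$.

Given $f_{j-1}$, take an irrational $T=T_j$ so large that, with $N=\lfloor T^\delta\rfloor$ and $\Delta=T/N$,
\[
\lambda_j:=v_jT^{1/2}\ge j,\qquad f_{j-1}\Delta\le v_j/j .
\]
Since $\Delta$ is irrational, there is an integer $f_j>\max(f_{j-1},j/\Delta)$ such that $f_j\Delta$ is within $N^{-2}$ of $1/(2N)$ modulo $1$. Then $\sin(2\pi f_jt_{i-1})=\sin(\pi i/N)+O(1/N)$ for $i\le2N$.

In the integral in \eqref{eq:b}, the terms $l<j$ contribute $O(f_{j-1}\Delta^2)=O(v_j\Delta/j)$, and the terms $l>j$ contribute $O(v_j\Delta/j)$. For $l=j$, integration by parts gives
\[
\int_{t_{i-1}}^{t_i}e^{-a(t_i-s)}\sin(2\pi f_js)\,ds=O(1/f_j)=O(\Delta/j).
\]
Consequently, as $j\to\infty$ and uniformly in $i\le2N$,
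\[
N^{1/2}b_i=-\mu_2\lambda_j\{\sin(\pi i/N)+o(1)\}.
\]

Now take $n=2N$ in the identity \eqref{eq:key}. The first term is $O_{\rm P}(1)$. The second equals $2^\gamma\lambda_j\{2\mu_2/\pi+o(1)\}$. The two limits in Corollary \ref{cor:design} do not use Assumption \ref{hyp:4}. With the first bound in \eqref{eq:M}, they give $N^{1/2}D_N=O_{\rm P}(\lambda_j)$ and show that the third term is $o_{\rm P}(\lambda_j)$. Hence $|\hat Q(N,N)|/g_1(N,N)\toP\infty$. \qed

\end{document}
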